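\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\E}{\mathrm{E}}

\title{Coulomb GANs: Optimal Nash Equilibria via the Identity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative adversarial network (GAN) can come to rest in a local Nash
equilibrium whose samples do not follow the target distribution. The main
theorem on Coulomb GANs says that for them this does not happen: at every local
Nash equilibrium the model density is the target density. The original proof
rests on a long-time analysis of a nonlinear transport equation. We give a
short proof without dynamics. At an equilibrium, the field vanishes at almost
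every generated sample. But if model and target differ, the identity theorem
shows that the field vanishes only on a set of volume zero, and such a set
cannot carry a density. The argument applies to every dimension, every target,
and every exponent and width of the Plummer kernel.
\end{abstract}

\section{Introduction}

GANs \citep{Goodfellow14} are trained by small steps of a generator and a
discriminator, so training can stop wherever neither player has a profitable
small step. \citet{Unterthiner18} designed the Coulomb GAN to make all such
points optimal. Its discriminator learns the potential of target and model
samples, regarded as opposite charges, and its generator moves the model samples
in that potential. Their main result, Theorem~2 of their paper, is that every
local Nash equilibrium of this game is global and reproduces the target.

They deduce this from a convergence theorem (their Theorem~1), whose proof has
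three stages. (I) The Laplacian of the kernel is computed and estimated, which
requires the bound $d\le m-2$ on the kernel exponent. (II) At each extremum of
the density difference $\rho$, nearby charges are shown to outweigh distant
ones, which requires a kernel width $\epsilon$ that is small in terms of $\rho$.
(III) The extrema are followed along a transport equation, which requires a
differentiable solution and estimates that are uniform in time.

We show that all three stages can be omitted. An equilibrium is a single state,
and it is enough to ask where the field of that state can vanish.
Section~\ref{sec:main} defines the game and states the results. The whole proof
is in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. Beyond calculus and
integration it uses two facts: a finite measure is determined by its Fourier
transform, and a nonzero holomorphic function on a strip has isolated zeros.

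\paragraph{Related Work.}
\citet{Ravuri18} simplified the theory of Coulomb GANs by noting that the
potential is the witness function of a maximum mean discrepancy (MMD) and that
the Plummer kernel is characteristic. This identifies the global minimum of the
energy, but does not exclude local equilibria. \citet{Arbel19} discuss the
stationarity condition for MMD flows, which is our Eq.~\eqref{eq:stationary},
and point out that earlier work simply assumed it to have no spurious solutions.
For a model of full support, continuity extends that condition to the whole
space \citep[e.g.,][Lemma~A.2]{Tian26}. A model that has dropped a mode need not
have full support. For the Coulomb and energy kernels, which are not smooth,
critical points are studied by \citet{Boufadene23} and \citet{Rosenzweig26}.
\citet{Becker22} find bad stable states for Gaussian kernels and finitely many
samples.

Using analyticity in this way is not our idea. \citet{Fellner10} use it to show
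that steady states of one-dimensional interaction equations are atomic. Closest
to our argument, \citet[Appendix~A]{Kazanskii26} use it to show that a Gaussian
drift field which vanishes on an open set identifies the target. We also borrow
the representation of radial kernels as Gaussian mixtures \citep{Schoenberg38},
the Fourier formula for the MMD \citep{Sriperumbudur10}, and the classical fact
that analytic functions have null zero sets \citep[see][]{Mityagin15}. We prove
the cases we need. Our contribution is to show that these tools give the
optimality theorem directly.

\section{Coulomb GANs}
\label{sec:main}

\subsection{The Game}

We work in the setting of \citet{Unterthiner18}, where the players choose
functions and not network parameters. A generator is a continuous map
$G:\R^n\to\R^m$, and a discriminator is a continuous map $D:\R^m\to\R$. (Nothing
changes if both are required to be $C^1$.) The \textbf{model} $p_x$ is the law
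of $G(z)$ for $z\sim p_z$, the \textbf{target} is $p_y$, and $\rho=p_y-p_x$.
Their paper takes both $p_x$ and $p_y$ to be densities (their Section~2.1), and
its proof takes $\rho$ to be $C^1$. We keep only the assumption that $p_x$ has a
density.

For any $d>0$ and $\epsilon>0$, the \textbf{Plummer kernel}, the
\textbf{potential} and the \textbf{energy} are
\begin{equation}
k(a,b)=\bigl(\|a-b\|^2+\epsilon^2\bigr)^{-d/2},\qquad
\Phi(a)=\int k(a,b)\,\rho(\rd b),\qquad
F(\rho)=\tfrac12\int\Phi\,\rd\rho .
\end{equation}
The \textbf{field} is $-\nabla\Phi$. Like $k$, the potential is smooth and
bounded, with bounded gradient. The losses are
\begin{equation}
\mathcal L_D(D;G)=\tfrac12\,\E\bigl(D(a)-\hat\Phi(a)\bigr)^2,\qquad
\mathcal L_G(G;D)=-\tfrac12\,\E\,D(G(z)).
\end{equation}
Here $\hat\Phi$ is the potential computed from the empirical distributions of a
mini-batch. The point $a$ is drawn from $p_a$, the convolution of
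$\frac12(p_x+p_y)$ with a Gaussian, which is a positive continuous density. The
mini-batch mean of $\hat\Phi(a)$ is $\Phi(a)$ by linearity, so
\begin{equation}
\label{eq:LD}
\mathcal L_D(D;G)=\tfrac12\int(D-\Phi)^2\,p_a\,\rd a
\;+\;\text{a variance term that does not depend on $D$}.
\end{equation}

A pair $(D^*,G^*)$ with finite losses is a \textbf{local Nash equilibrium} if
$D^*$ minimizes $\mathcal L_D(\cdot\,;G^*)$ in a neighborhood of $D^*$ and $G^*$
minimizes $\mathcal L_G(\cdot\,;D^*)$ in a neighborhood of $G^*$. We use only
that a neighborhood of $f$ contains $f+th$ whenever $h$ is smooth with compact
support and $|t|$ is small enough. This holds for the supremum norm, which the
original paper suggests, and for all $L^q$ and $C^j$ norms.

\subsection{Where the Field Vanishes}

The following statement takes the place of the convergence theorem.

\begin{theorem}[Nonvanishing Field]
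\label{th:field}
If $p_x\ne p_y$ are probability measures on $\R^m$, then
$\{a:\nabla\Phi(a)=0\}$ has Lebesgue measure zero.
\end{theorem}
\begin{proof} This is done in Section~\ref{sec:proof1}. \end{proof}

\subsection{Optimality of Local Equilibria}

\begin{theorem}[Optimal Solution]
\label{th:opt}
Let $(D^*,G^*)$ be a local Nash equilibrium with model density $p_x$. Then
$p_x=p_y$ and $D^*=0$. Conversely, every pair with these two properties is a
global Nash equilibrium. Hence the local equilibrium is global, and there is no
other one, up to the choice of a generator with output distribution $p_y$.
\end{theorem}
\begin{proof} This is done in Section~\ref{sec:proof2}. \end{proof}

This is Theorem~2 of \citet{Unterthiner18}, without the restriction $d\le m-2$
and without any smoothness of the densities.

\subsection{Scope of the Theorem}

One may ask whether the remaining assumption of the original setting, that the
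model has a density, can be dropped too. Section~\ref{sec:singular}, on which
the proof does not depend, gives the answer. It can be dropped for
$L^q(p_z)$ neighborhoods with $q<\infty$. It cannot be dropped for the supremum
norm, even for a smooth generator with Gaussian input.

We do not reprove the convergence theorem. The example in
Section~\ref{sec:singular} also shows that, for fixed $\epsilon$, gradient
descent of the generated samples need not equalize two smooth densities. The
transport equation of \citet{Unterthiner18} is a different evolution, since it
moves both signs of $\rho$, and we make no claim about it.

\section{Conclusion}

The optimality of Coulomb GAN equilibria follows from two properties of the
Plummer kernel. Its Fourier transform is positive, so a wrong model has a
nonzero potential. It is analytic, so this potential exerts a force almost
everywhere. Neither the sign of its Laplacian nor the behavior of learning over
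time is needed.

\appendix
\section{Appendix}

\subsection{Proof of Theorem 1}
\label{sec:proof1}

\begin{theorem*}[Nonvanishing Field]
If $p_x\ne p_y$, then $Z=\{a:\nabla\Phi(a)=0\}$ has Lebesgue measure zero.
\end{theorem*}

We find one point where $\Phi\neq0$ and examine $\Phi$ on the lines through it.

\begin{proof}
The function $e^{-s\|a\|^2}$ is the Fourier transform of the Gaussian density
$\mathcal N(0,2sI)$. So the Gamma integral gives
\[
k(a,b)=\frac1{\Gamma(d/2)}\int_0^\infty
s^{d/2-1}e^{-s\epsilon^2}\,e^{-s\|a-b\|^2}\,\rd s
=\int e^{i\xi\cdot(a-b)}\,w(\xi)\,\rd\xi ,
\]
where $w>0$ is a mixture of Gaussian densities with total mass $\epsilon^{-d}$.
The Fourier transform $\widetilde\rho$ of $\rho$ is continuous and not
identically zero. By Fubini's theorem,
\begin{equation}
\label{eq:fourier}
\int\Phi\,\rd\rho=\int|\widetilde\rho(\xi)|^2\,w(\xi)\,\rd\xi>0 .
\end{equation}
Hence $\Phi(a_0)\ne0$ for some $a_0$.

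Fix a unit vector $u$. Completing the square, we can write
\[
f(t):=\Phi(a_0+tu)=\int\bigl((t-\alpha_b)^2+\beta_b^2\bigr)^{-d/2}\rho(\rd b),
\qquad \alpha_b\in\R,\quad\beta_b\ge\epsilon .
\]
For complex $t$ with $|\operatorname{Im}t|<\epsilon/2$, the base of the power
has real part at least $3\epsilon^2/4$. On this strip the integrand, taken with
the principal branch, is therefore holomorphic and uniformly bounded, so $f$ is
holomorphic. It is not constant, because $f(0)\ne0$, while $f(t)\to0$ as
$t\to+\infty$ by dominated convergence. Thus the zeros of $f'$ are isolated, and
every line through $a_0$ meets the closed set $Z$ in at most countably many
points. In polar coordinates,
\[
\operatorname{vol}(Z)=\int_{S^{m-1}}\int_0^\infty
\mathbf 1_Z(a_0+tu)\,t^{m-1}\,\rd t\,\rd u=0 . \qedhere
\]
\end{proof}

\subsection{Proof of Theorem 2}
\label{sec:proof2}

\begin{theorem*}[Optimal Solution]
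A local Nash equilibrium $(D^*,G^*)$ with model density $p_x$ has $p_x=p_y$ and
$D^*=0$. Every pair with these two properties is a global Nash equilibrium.
\end{theorem*}

\begin{proof}
Let $\Phi$ be the potential of $G^*$, and let $h:\R^m\to\R$ and $H:\R^n\to\R^m$
be smooth with compact support. The derivative of Eq.~\eqref{eq:LD} along
$D^*+th$ vanishes at $t=0$, so $\int(D^*-\Phi)\,h\,p_a\,\rd a=0$. Since $h$ is
arbitrary and $p_a>0$, the continuous functions $D^*$ and $\Phi$ agree. Likewise
the derivative of $\mathcal L_G$ along $G^*+tH$ vanishes at $t=0$, so
$\E[\nabla\Phi(G^*(z))\cdot H(z)]=0$. Since $H$ is arbitrary,
$\nabla\Phi(G^*(z))=0$ almost surely, that is,
\begin{equation}
\label{eq:stationary}
p_x\{a:\nabla\Phi(a)=0\}=1 .
\end{equation}
As $p_x$ has a density, this set has positive volume. Theorem~\ref{th:field}
gives $p_x=p_y$, and then $D^*=\Phi=0$.

Conversely, if $p_x=p_y$ then $\Phi=0$, so $D=0$ minimizes Eq.~\eqref{eq:LD}
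among all discriminators. Against $D=0$ all generators have loss zero. The pair
is therefore a global Nash equilibrium.
\end{proof}

\subsection{Supplement: Models without a Density}
\label{sec:singular}

This section leaves the setting of the theorem and is not used above.

\subsubsection*{With $L^q$ neighborhoods the theorem persists}

Let $p_z$ have no atoms, and let the neighborhood of $G^*$ be an $L^q(p_z)$ ball
with $q<\infty$. As before, $D^*=\Phi$. Suppose that $\Phi(a)>\Phi(G^*(z_0))$ for
some $a$ and some $z_0\in\operatorname{supp}p_z$. Take a small open ball $B$
around $z_0$ and smooth cutoffs $0\le\chi_j\uparrow\mathbf 1_B$. The generators
$G^*+\chi_j\,(a-G^*)$ lie in the neighborhood and, for large $j$, have smaller
loss than $G^*$. This is impossible, so
$\int\Phi\,\rd p_x\ge\sup\Phi\ge\int\Phi\,\rd p_y$. By Eq.~\eqref{eq:fourier},
$p_x=p_y$.

\subsubsection*{With the supremum norm it does not}

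For $m=133$ and any $d>0$ we construct a local equilibrium with $p_x\ne p_y$.
Dilating an example changes $\epsilon$ to any desired value, so we may assume
that $\eta=\epsilon^{-2}$ is small. Write $r=\|a\|$, and $\Phi_\sigma$ for the
potential of a signed measure $\sigma$.

\paragraph{Symmetry.}
Identify $\R^{133}$ with the compact Lie algebra of type $E_7$, on which the
adjoint group $K$ acts orthogonally. A Cartan subalgebra is
$\mathfrak t=\{a\in\R^8:\sum a_i=0\}$. The roots $\alpha$ are the $e_i-e_j$ and
the vectors of $\mathfrak t$ with all entries $\pm\frac12$. We use three standard
facts \citep{Helgason84,Humphreys90}. Restriction to $\mathfrak t$ identifies
$K$-invariant polynomials with Weyl-invariant ones. These are freely generated
in degrees $2,6,8,10,12,14,18$. For invariant $f$, at regular points
$a\in\mathfrak t$,
\[
\Delta f=\Delta_{\mathfrak t}f+\sum_\alpha\frac{\alpha\cdot\nabla f}{\alpha\cdot a}.
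\]

Let $\lambda$ range over the Weyl orbit of the $56$ vectors
$\pm(e_i+e_j-\frac14\mathbf 1)$, $i<j$. Put $v_\lambda=\lambda\cdot a$ and
$P_\ell=\sum_\lambda v_\lambda^\ell$. Call $\lambda,\lambda'$ neighbors if
$\lambda-\lambda'$ is a root, that is, if $\lambda\cdot\lambda'=\frac12$. Since
$\lambda\cdot\alpha\in\{0,\pm1\}$, the formula for $\Delta$ becomes
\[
\frac{\Delta P_\ell}{\ell}=\sum_\lambda\Bigl(\tfrac32(\ell-1)\,v_\lambda^{\ell-2}
+\sum_{\lambda'\text{ neighbor of }\lambda}\ \sum_{j=0}^{\ell-2}
v_\lambda^{\,j}\,v_{\lambda'}^{\,\ell-2-j}\Bigr).
\]
We evaluate it at two points. The counts for negative $v_\lambda$ follow by
changing all signs.
\begin{center}
\begin{tabular}{cccl}
\toprule
$a$ & $v_\lambda$ & number of $\lambda$ & values at the neighbors (how often)\\
\midrule
$e_1-e_2$ & $1$ & $12$ & $1\ (10),\quad 0\ (16),\quad -1\ (1)$\\
          & $0$ & $32$ & $1\ (6),\quad 0\ (15),\quad -1\ (6)$\\
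$\frac12(7,-1,\dots,-1)$ & $3$ & $7$ & $3\ (6),\quad 1\ (15),\quad -1\ (6)$\\
          & $1$ & $21$ & $3\ (5),\quad 1\ (10),\quad -1\ (10),\quad -3\ (2)$\\
\bottomrule
\end{tabular}
\end{center}
Normalize these points to unit vectors $y$ and $x$, in this order. Then
$(P_6,P_8,\Delta P_6,\Delta P_8)$ equals $(3,\frac32,3258,2724)$ at $y$ and
$(\frac{183}{49},\frac{1641}{686},3258,\frac{155796}{49})$ at $x$. By the list of
degrees, $\Delta P_6=3258\,r^4$ and $\Delta P_8=620\,P_6+864\,r^6$. Hence the
invariant harmonic polynomials of degree at most $8$ are spanned by $1$ and
\[
h_6\propto137P_6-543\,r^6,\qquad
h_8\propto29P_8-62\,r^2P_6+\tfrac{44235}{278}\,r^8 .
\]
The right-hand sides equal $-31.3\ldots$ and $-3.06\ldots$ at $x$, and $-132$ and
$16.6\ldots$ at $y$. Normalizing $h_6(x)=h_8(x)=1$, we get $h_6(y)>1$ and
$h_8(y)<0$.

\paragraph{The charges.}
Let $\omega_X,\omega_Y$ be the invariant probability measures on the orbits
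$X=Kx$ and $Y=Ky$, and let $\omega$ be the uniform one on the unit sphere. Put
\[
\sigma_0=c\,\omega_Y+(1-c)\,\omega-\omega_X,\qquad
\sigma=\sigma_0+s\,(\delta_0-\omega),\qquad c=1/h_6(y)+\tau\eta^2,
\]
with $\tau$ and $s$ to be chosen. For $\|b\|=1$ the binomial series reads
\[
\epsilon^dk(a,b)=\sum_{j\ge0}c_j\,\eta^j(a\cdot b)^j(1+\eta+\eta r^2)^{-d/2-j},
\qquad c_j>0 .
\]
Decompose $(a\cdot b)^j$ into zonal harmonics, which have degrees $\ell\le j$
with $\ell\equiv j\bmod2$, and a positive coefficient for $\ell=j$. For $j\le8$
this shows that $\int(a\cdot b)^j\sigma_0(\rd b)$ is a combination of the
$r^{j-\ell}h_\ell\int h_\ell\,\rd\sigma_0$ with $\ell\in\{6,8\}$, because
$\sigma_0$ is invariant and has mass zero. Now
$\int h_6\,\rd\sigma_0=\tau h_6(y)\eta^2$, and
$\int h_8\,\rd\sigma_0=c\,h_8(y)-1<-1$. So for a suitable constant $\tau$ there
is a constant $\gamma>0$ with
\[
\epsilon^d\Phi_{\sigma_0}=\gamma\eta^8\bigl(5h_6-3h_8+O(\eta)\bigr).
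\]
All error terms are in $C^2(\{r\le2\})$. Expanding $k$ to second order in $\eta$
gives
$\epsilon^d\Phi_{\delta_0-\omega}=\text{const}-\gamma'\eta^2(r^2+O(\eta))$, where
$\gamma'=\frac18d(d+2)(2+\frac4m)$. Choose $s$ so that
$\partial_r\Phi_\sigma(x)=0$. Then $s\sim3\gamma\eta^6/\gamma'$, so $0<s<1-c$, and
\[
\epsilon^d\Phi_\sigma=\text{const}+\gamma\eta^8\bigl(Q+O(\eta)\bigr),
\qquad Q=5h_6-3h_8-3r^2 .
\]

\paragraph{The equilibrium.}
The roots orthogonal to $x$ are the $e_i-e_j$ with $i,j\ge2$. So the normal space
of $X$ at $x$, which is the centralizer of $x$, is $\R x\oplus\mathfrak{su}(7)$,
and the stabilizer of $x$ acts irreducibly on the second summand. The gradient
$\nabla\Phi_\sigma(x)$ is normal to $X$ and fixed by the stabilizer. It is thus
radial, and therefore zero. By invariance the gradient vanishes on all of $X$,
so the Hessian vanishes on tangent vectors. On the normal space the Hessian is
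$\operatorname{diag}(\partial_r^2\Phi_\sigma,\ \kappa I_{48})$ by irreducibility,
and $48\kappa=\Delta\Phi_\sigma-\partial_r^2\Phi_\sigma$. It is negative
definite there, since $\partial_r^2Q(x)=-24$ and $\Delta Q=-798$. Hence $X$ has a
closed tubular neighborhood $N$ such that $\Phi_\sigma\le\Phi_\sigma(x)$ on $N$
and $\nabla\Phi_\sigma$ points strictly inward on $\partial N$.

Let $G^*(z)=e^{\operatorname{ad}z}x\in X$ with $z\sim\mathcal N(0,I_{133})$. The
exponential map is Lipschitz and sends a ball onto $K$, which has the same
dimension. So the law of $e^{\operatorname{ad}z}$ dominates a multiple of Haar
measure, and $p_x\ge\theta\omega_X$ for some $\theta>0$. Then
$p_y=p_x+\theta\sigma$ is a probability measure different from $p_x$. Put
$D^*=\Phi=\theta\Phi_\sigma$, which minimizes Eq.~\eqref{eq:LD}. A generator
uniformly close to $G^*$ takes values in $N$ and cannot have smaller loss. Thus
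$(D^*,G^*)$ is a local Nash equilibrium.

\paragraph{Nearby densities are trapped.}
Let $\|\cdot\|_k=\sqrt{2F(\cdot)}$. By Eq.~\eqref{eq:fourier} this is a Hilbert
norm. Since $\int\|\xi\|^2w\,\rd\xi<\infty$, the Cauchy--Schwarz inequality gives
$\sup\|\nabla\Phi_\pi\|\le C\|\pi\|_k$ for every finite signed measure $\pi$.
Mollify $p_x$ and $p_y$ to smooth densities $\mu_0$ and $\nu$ within distance
$\zeta$ of them, with $\mu_0$ supported in the interior of $N$. Let the generated
samples descend the energy, that is, let $\mu_t$ be transported by
$\nabla\Phi_{\nu-\mu_t}$. Then $\|\nu-\mu_t\|_k$ does not increase, so
$\|p_y-\mu_t\|_k\le\|\rho\|_k+3\zeta$. As long as $\mu_t$ is supported in $N$, we
have $\int\Phi\,\rd(p_x-\mu_t)\ge0$, and therefore
\[
\|p_y-\mu_t\|_k^2\ \ge\ \|\rho\|_k^2+\|p_x-\mu_t\|_k^2 .
\]
Hence $\|p_x-\mu_t\|_k=O(\sqrt\zeta)$, and the velocity is uniformly within
$O(\sqrt\zeta)$ of $\nabla\Phi$. For small $\zeta$ it points inward on
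$\partial N$, so no sample ever leaves $N$. The same inequality then gives
$\|\nu-\mu_t\|_k\ge\|\rho\|_k-\zeta>0$ for all $t$.

\end{document}
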